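# Learning the Accuracy of Structural Estimates from Simulated Datasets: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Neural Net Estimator of Wei and Jiang (2021) learns the posterior mean and covariance of structural parameters from $L$ simulated datasets, each of size $n$. This paper determines how fast $L$ must grow with $n$ for the covariance to be learnable by any method. The method sees only parameter-moment pairs, with one dataset for each independent uniform parameter draw. It must work uniformly over strongly identified models with $p\ge2$ parameters and normal moments whose mean has Sobolev smoothness $s>1$. The necessary and sufficient condition is $L/\bar L_n\to\infty$, where $\bar L_n$ equals $n^{p/(2s+2)}$ for $p=2,3$, $(n^2/\log n)^{1/(s+1)}$ for $p=4$, and $n^{p(p+4s-4)/[4s(p+2s-2)]}$ for $p\ge5$. This is polynomially fewer datasets than the posterior mean requires. Without normality, the same threshold holds for the efficient GMM covariance. Behind the threshold is the minimax rate, up to constants and at every noise level $n^{-1/2}$, for estimating a constant noise covariance in this setting.

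**Keywords**: structural estimation, simulation costs, posterior variance, minimax lower bounds, U-statistics.

# 1 Introduction

A structural model is often easy to simulate even when its likelihood is hard to evaluate. Wei and Jiang (2021) turn this observation into an estimator. They draw $L$ parameter values, simulate a dataset of size $n$ under each, and train a neural net to recover the parameter $\theta$ from the data moments $m$. They call it the Neural Net Estimator (NNE). Their Propositions 1 and 2 show that, for fixed $n$ and $L\to\infty$, its point estimate converges to $\mathbb E(\theta|m)$ and its reported covariance converges to $\operatorname{Cov}(\theta|m)$.

This paper asks how far the second result can be strengthened. The posterior covariance is of order $1/n$, so a useful guarantee must control the error relative to $1/n$. How many training datasets does that take?

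I consider every procedure that uses NNE's training set and otherwise treats the model as unknown. The models have $p\ge2$ parameters and normal moments. The mean of the moments has $s>1$ derivatives in the Sobolev sense and identifies the parameters strongly. Uniformly over this class, the posterior covariance can be learned if and only if $L/\bar L_n\to\infty$, where

$$
\bar L_n=\begin{cases}
n^{p/(2s+2)}, & p=2,3,\\[2pt]
(n^2/\log n)^{1/(s+1)}, & p=4,\\[2pt]
n^{\gamma},\quad \gamma=\dfrac{p\,(p+4s-4)}{4s\,(p+2s-2)}, & p\ge5.
\end{cases}\tag{1}
$$

No choice of architecture, loss function, or optimizer can lower this threshold.

The posterior mean is harder: it requires at least of order $n^{p/(2s)}$ datasets. With twelve parameters and two derivatives, the two requirements are $n^{12/7}$ and $n^3$. In between, a researcher can learn how accurate a fully trained NNE would be, although no method can guarantee that accuracy.

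The hard part is to measure the sampling noise of the moments when it is much smaller than the error in their fitted mean. Section 3 finds the minimax rate for this problem for all $n$ and $L$. With at most three parameters, the information comes from rare pairs of nearly identical parameter draws. With five or more, the noise can be measured before any such pair has appeared.

This paper adds to the theory of simulation-trained estimators. Frazier et al. (2024), Rödder et al. (2025), and Jiang et al. (2026) give sufficient conditions for neural posteriors or point estimators to be accurate. The condition here is also necessary, and it separates the cost of the covariance from the cost of the mean. Kong and Valiant (2018) found a related separation in high-dimensional linear regression, where the best attainable error can be estimated before a good predictor can be learned.

The closest technical work is on residual variances in nonparametric regression. With noise of order one and a known random design, the familiar rate is $L^{-1/2}+L^{-4s/(4s+p)}$ (Robins et al., 2008; see Shen et al., 2020, for lower bounds). This error is small relative to $1/n$ only when $L\gg n^{\max\{2,\,1+p/(4s)\}}$, which is polynomially above (1). Dobriban et al. (2026) and Aronow and Lopatto (2026) study unknown rough designs, also with noise of order one.

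I borrow several ideas from this literature. The estimator combines the projection kernels of Robins et al. (2008) with pairwise differences as in Müller et al. (2003). Correcting close pairs with information from a coarser scale appears in Dobriban et al. (2026). Hiding noise in a rough regression function appears in Wang et al. (2008) and Shen et al. (2020), and Aronow and Lopatto (2026) patch local perturbations together with a quadratic partition of unity. To my knowledge, the sharp dependence on the noise level, including the transition at $p=4$, is new.

# 2 Learning from a training set

## 2.1 Structural models and training sets

Let $\theta$ be uniform on $\Theta=[0,1]^p$. A structural model and a data size $n$ determine the distribution of the moments $m\in\mathbb R^d$, $d\ge p$. Write

$$m=b(\theta)+n^{-1/2}e,\qquad \mathbb E(e|\theta)=0,\qquad \operatorname{Cov}(e|\theta)=\Sigma(\theta).$$

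Fix a real $s>1$ and a finite $q\ge4$ with $(s-1)q>p$. Fix a constant $C_0$, sufficiently large given $(p,d,s,q)$. Let $|\cdot|$ denote the Euclidean or Frobenius norm, or the volume of a set. The class $\mathcal M$ consists of the models that satisfy the following conditions.

(i) *Smoothness.* The norm of $b$ in the Sobolev space $W^{s,q}(\Theta)$ is at most $C_0$. For non-integer $s$, this is the Sobolev–Slobodeckij space.

(ii) *Strong identification.* $|b(\theta)-b(\tilde\theta)|\ge|\theta-\tilde\theta|/C_0$ for all $\theta,\tilde\theta$.

(iii) *Regular noise.* $\Sigma$ is $C_0$-Lipschitz with eigenvalues in $[1/C_0,C_0]$, and $\mathbb E(|e|^4|\theta)\le C_0$.

Let $\mathcal M_N$ be the subclass in which $e$ is conditionally normal. An example is $y_i=b(\theta)+\Sigma(\theta)^{1/2}\varepsilon_i$, with standard normal shocks and $m$ the sample mean. Wei and Jiang also assume that $m$ has compact support, a technical condition that I do not impose.

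With $B=\nabla b$, define the efficient GMM covariance and the Bayes risk by

$$\Omega(\theta)=\big[B(\theta)'\Sigma(\theta)^{-1}B(\theta)\big]^{-1},\qquad R_n=\mathbb E\,|\theta-\mathbb E(\theta|m)|^2 .$$

Thus $R_n$ is the test-set mean squared error of NNE's limit.

The training set consists of i.i.d. pairs $\{\theta^{(\ell)},m^{(\ell)}\}_{\ell=1}^L$. A *procedure* is any measurable, possibly randomized, function of this set. It may use $n$ and the constants defining the class. A quantity is *learnable* if some procedure makes its error tend to zero in probability, uniformly over the class.

As in Wei and Jiang, $\|f\|^2=\int|f(m)|^2dP(m)$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(p,d,s,q,C_0)$.

## 2.2 Learning parameter values

The first result is a benchmark. It adapts the standard empty-cell argument from function recovery (see DeVore et al., 2025).

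**Proposition 1.** *For every $n\ge1$, $L\ge2$, and procedure $\hat\mu$, there is a model in $\mathcal M_N$ under which, with probability at least $c$,*

$$\|\hat\mu-\mathbb E(\theta|m)\|^2\ \ge\ cL^{-2s/p}-C/n.\qquad\square$$

Appendix A contains the proofs. When $L=o(n^{p/(2s)})$, the worst-case training error therefore dominates the posterior standard deviation.

This matters for the accuracy that NNE reports. Given a fitted mean $\hat\mu$, the population version of its Gaussian loss is minimized by the covariance

$$\operatorname{Cov}(\theta|m)+[\hat\mu(m)-\mathbb E(\theta|m)][\hat\mu(m)-\mathbb E(\theta|m)]'.$$

This matrix correctly describes the error of $\hat\mu$. It does not say how much of that error would disappear with more training. For that purpose, one needs the first term alone.

## 2.3 Learning accuracy

**Proposition 2.** *Let $p\ge2$, $n\to\infty$, and $L=L_n$. Each of the following is learnable if and only if $L/\bar L_n\to\infty$, with $\bar L_n$ given by (1):*

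*(a) $\Omega$, over $\mathcal M$, in the norm of $L^2(\Theta)$;*

*(b) $n\operatorname{Cov}(\theta|m)$, over $\mathcal M_N$, in the norm $\|\cdot\|$;*

*(c) the number $nR_n$, over $\mathcal M_N$.* $\square$

Part (b) is the sharp counterpart, for growing $n$, of Wei and Jiang's Proposition 2. Part (c) says that asking only for the average accuracy does not lower the threshold. Table 1 gives examples.

Table 1: Order of the Number of Training Datasets

| $p$ | $s$ | Posterior mean (lower bound) | Posterior covariance (threshold) |
|---|---|---|---|
| 2 | 2 | $n^{1/2}$ | $n^{1/3}$ |
| 4 | 2 | $n$ | $(n^2/\log n)^{1/3}$ |
| 12 | 2 | $n^3$ | $n^{12/7}$ |
| 12 | 4 | $n^{3/2}$ | $n$ |

The covariance exponent is always smaller than $p/(2s)$. For fixed $s$, the ratio of the two tends to $1/2$ as $p$ grows.

# 3 Learning the noise in the moments

## 3.1 The minimax rate

The Jacobian $B$ is easy to estimate consistently, so the difficulty in Proposition 2 lies in $\Sigma$. Define

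$$\delta=\frac1{\lceil L^{1/p}\rceil},\qquad \rho=n^{-1/2}\delta^{1-s}.$$

Here $\delta$ is the typical spacing between parameter draws. At this spacing, interpolation recovers the slope of $b$ up to an error of about $\delta^{s-1}$. Over the distance $\rho$, that slope error accumulates to the size of the noise. Set

$$J(h)=\int_0^h\frac{t^{p-1}}{(1+t/\rho)^4}\,dt,\qquad v(h)=\frac1{L\sqrt{J(h)}},$$

$$\epsilon_{n,L}=\min\Big\{1,\ \inf_{0<h\le\delta}\big[nh^{2s}+v(h)\big]\Big\}.\tag{2}$$

**Proposition 3.** *Let $p\ge2$. For all $n\ge1$ and $L\ge2$,*

$$\inf_{\hat\Sigma}\ \sup\ \mathbb E|\hat\Sigma-\Sigma|\ \asymp\ \epsilon_{n,L},$$

*where the supremum is over the models in $\mathcal M$ with constant $\Sigma$. The same holds with $\mathcal M_N$ in place of $\mathcal M$.* $\square$

Intuitively, two draws at distance $t$ carry information $(1+t/\rho)^{-4}$ about the noise, and $L^2J(h)$ adds this over all pairs within distance $h$. The integral is dominated by $t\lesssim\rho$ when $p<4$ and by $t\asymp h$ when $p>4$. At $p=4$, all scales between $\rho$ and $h$ contribute equally.

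Indeed, $J(h)\asymp\min(h,\rho)^p$ for $p<4$, and $J(h)\asymp h^p(1+h/\rho)^{-4}$ for $p>4$. Balancing the terms in (2) shows that, before truncation at one, the rate is

$$L^{-1/2}+n^{\frac p{4s+p}}L^{-\frac{4s}{4s+p}}+\begin{cases}n^{p/4}L^{-(s+1)/2},&p=2,3,\\ nL^{-1/\gamma},&p\ge5.\end{cases}$$

At $n=1$ this is the familiar rate. The last term matters only at low noise, and it determines the threshold.

## 3.2 The estimator

The procedure that attains the rate uses local polynomials. Split the training set into halves, and partition $\Theta$ into cubes of side $\delta$.

*First half.* Choose a set of nodes inside the unit cube that is unisolvent for polynomials of degree less than $s$. Surround the nodes with small disjoint balls, so that the Lagrange basis stays uniformly bounded when each node moves within its ball. Call a $\delta$-cube *usable* if each of its rescaled balls contains a parameter draw. On a usable cube, let $\hat b$ interpolate the moments at the first draw in each ball.

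*Second half.* For $u=2^{-j}\delta$, let $\Pi_u$ be the $L^2(\Theta)$ projection onto piecewise polynomials of degree less than $s$ on the grid of side $u$. Write $\Pi_u(\theta,\tilde\theta)$ for its kernel. Fix $h$ of the form $2^{-j}\delta$, and let $\mathcal H$ collect those of $h,h/2,h/4,\dots$ that are at least $\min(h,\rho)$. Define

$$W=\frac1T\sum_{u\in\mathcal H}\frac{u^p}{(1+u/\rho)^4}\,\Pi_u,\qquad T=\sum_{u\in\mathcal H}\frac{u^p}{(1+u/\rho)^4}\asymp J(h).$$

Let $A$ be a union of usable cubes, chosen from the first half. For two second-half draws in the same usable cube, put

$$D_{ij}=[m^{(i)}-\hat b(\theta^{(i)})]-[m^{(j)}-\hat b(\theta^{(j)})].$$

The estimator $\hat\Sigma_A$ is the average, over all second-half pairs $i<j$, of

$$H_{ij}=\frac n{2|A|}\,\mathbb I\{\theta^{(i)}\in A\}\,W(\theta^{(i)},\theta^{(j)})\,D_{ij}D_{ij}'.\tag{3}$$

Pairs in different cubes contribute zero, so $H_{ij}=H_{ji}$.

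The weights $W$ take both signs. Because the parameter draws are uniform, these weights remove the error of $\hat b$ from the expectation of (3) exactly. That error enters the variance only through its slope.

This is what allows the estimator to use pairs farther apart than $\rho$. For $p\ge5$ we have $\gamma<p/(2s+2)$. When $n^\gamma\ll L\ll n^{p/(2s+2)}$, the estimator is consistent, although the expected number of pairs within distance $\rho$ is $O(L^2\rho^p)=o(1)$.

# 4 Conclusion

For smooth, strongly identified models with normal moments and at least two parameters, (1) is the exact threshold for learning the posterior covariance from NNE's training set. It limits any strengthening of Wei and Jiang's consistency result that is uniform over these models. It also shows that the accuracy of NNE's limit can be learned well before the limit itself.

The lower bound is a worst-case statement about this training design. It does not cover methods that simulate repeatedly at one parameter value, examine the individual observations within a dataset, or use the model's equations. It therefore gives a reason to use such information when accuracy is the object of interest. I have not determined whether a neural net trained with a standard loss attains the threshold. The lower bound also leaves out $p=1$ and $q=\infty$.

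# A Appendix

Throughout, $\nu=n^{-1/2}$. Note that $2^{-p}\le L\delta^p\le1$, that $v(h)\ge L^{-1/2}$ for $h\le\delta$, and that

$$J(\kappa h)\ge\kappa^pJ(h)\qquad(0<\kappa\le1).\tag{4}$$

## A.1 Preliminaries

By Sobolev embedding, $B$ is uniformly bounded and equicontinuous over $\mathcal M$. By condition (ii), its smallest singular value is at least $1/C_0$. Hence $\Omega$ is uniformly bounded and equicontinuous.

I use the following form of the Bramble–Hilbert lemma, which follows from Dupont and Scott (1980) by Sobolev embedding and scaling. For a cube $Q$ of side $u$, put $M_Q=|Q|^{-1/q}|b|_{W^{s,q}(Q)}$, where the last factor is the Sobolev seminorm. There is a polynomial $P_Q$ of degree less than $s$ with

$$\sup_Q|b-P_Q|+u\sup_Q|\nabla(b-P_Q)|\lesssim u^sM_Q.\tag{5}$$

Over any grid, $\sum_Q|Q|M_Q^q\lesssim1$. By Jensen's inequality, the same holds for the powers $1$, $2$, and $4$.

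**Lemma 1.** *Over $\mathcal M_N$, we have $nR_n\lesssim1$, and $\mathbb E|n\operatorname{Cov}(\theta|m)-\Omega(\theta)|^2\to0$ uniformly as $n\to\infty$.*

*Proof.* Let $m=b(\theta)+\nu e$, and write a candidate parameter as $\theta+\nu t\in\Theta$. The posterior density of $t$ is proportional to the $N(0,\Sigma(\theta+\nu t))$ density evaluated at

$$e-[b(\theta+\nu t)-b(\theta)]/\nu.$$

By (i)–(iii), this value lies between $c\exp(-C|e|^2-C|t|^2)$ and $C\exp(C|e|^2-c|t|^2)$. At least a fraction $2^{-p}$ of the ball $|t|\le1/2$ is admissible. So the normalized density also satisfies an upper bound of the second form. Splitting its second moment at a large multiple of $1+|e|$ gives

$$n\operatorname{tr}\operatorname{Cov}(\theta|m)\lesssim1+|e|^2.$$

This proves the first claim and gives uniform integrability for the second.

Now take any sequence of models, with $e$ bounded and $\theta$ bounded away from the boundary. Along a subsequence, $e$, $B(\theta)$, and $\Sigma(\theta)$ converge. By equicontinuity and dominated convergence, the posterior density of $t$ and its first two moments converge to those of a normal law with covariance $\lim\Omega(\theta)$. Hence $n\operatorname{Cov}(\theta|m)-\Omega(\theta)\to0$ in probability, uniformly over $\mathcal M_N$. $\square$

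## A.2 The upper bound

Take $L$ larger than a suitable constant. Each interpolation ball has volume $\asymp1/L$, so each cube is usable with probability at least $c$.

Let $S$ be a fixed union of $\delta$-cubes and $A$ its usable part. Resampling one draw changes $|A|$ by at most $\delta^p$, and only if the old or the new draw lies in $S$. The Efron–Stein inequality gives $\operatorname{Var}|A|\lesssim|S|/L$. Therefore

$$P(|A|<c|S|)\lesssim 1/(L|S|).\tag{6}$$

**Lemma 2.** *Let $\bar\Sigma_A=|A|^{-1}\int_A\Sigma$. Uniformly over $\mathcal M$,*

$$\mathbb E\big[|A|^2\,|\hat\Sigma_A-\bar\Sigma_A|^2\big]\lesssim\big[nh^{2s}+v(h)\big]^2,$$

*where the integrand is zero if $A$ is empty.*

*Proof.* Condition on the first half, and put $g=b-\hat b$ on $A$.

*Bias.* The kernel $\Pi_u$ is symmetric, integrates to one in each argument, and vanishes across different $\delta$-cubes. Expanding the product gives

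$$\frac12\iint_{A\times A}\Pi_u(\theta,\tilde\theta)\,[g(\theta)-g(\tilde\theta)][g(\theta)-g(\tilde\theta)]'\,d\theta\,d\tilde\theta=\int_A(g-\Pi_ug)(g-\Pi_ug)'.$$

Since $\hat b$ is a polynomial of degree less than $s$ on each cube, $g-\Pi_ug=b-\Pi_ub$ on $A$. By (5), the right side has norm $\lesssim u^{2s}\le h^{2s}$.

Given the two parameter draws, the noise contributes $\Sigma(\theta^{(i)})+\Sigma(\theta^{(j)})$ to the mean of $nD_{ij}D_{ij}'$. After weighting and integrating, this becomes $\bar\Sigma_A$. Hence

$$|\mathbb EH_{ij}-\bar\Sigma_A|\lesssim nh^{2s}/|A|.$$

*Variance.* For a usable cube $Q$, let $E_Q$ be the sum of $|e^{(\ell)}|$ over its interpolation nodes. By (5) and the bound on the Lagrange basis,

$$\sup_Q|\nabla g|\lesssim\delta^{s-1}M_Q+\nu E_Q/\delta.\tag{7}$$

Consider two second-half draws in $Q$ at distance $t\le\sqrt p\,\delta$. Conditionally on their positions,

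$$n^2\,\mathbb E|D_{ij}|^4\lesssim Z_Q\,(1+t/\rho)^4,\qquad Z_Q=1+M_Q^4+E_Q^4 .$$

Put $Z=\sum_Q\delta^pZ_Q$, summing over usable cubes. The nodes are selected using only the parameter draws, so the expectation of $Z$ over the first half is bounded.

At distance $t$, we have $|\Pi_u|\lesssim u^{-p}\,\mathbb I\{t\le\sqrt p\,u\}$. If $h\le\rho$, then $\mathcal H=\{h\}$. Otherwise all $u\in\mathcal H$ are at least $\rho$, and the terms $(1+u/\rho)^{-4}$ decay geometrically. In both cases,

$$|W|\lesssim T^{-1}(1+t/\rho)^{-4}\,\mathbb I\{t\le\sqrt p\,h\}.$$

Combining these bounds with (4),

$$\mathbb E|H_{ij}|^2\lesssim\frac Z{|A|^2T^2}\int_0^{\sqrt p\,h}\frac{t^{p-1}dt}{(1+t/\rho)^4}\lesssim\frac Z{|A|^2J(h)}.$$

Also, $H_{ij}=0$ unless both draws lie in the same $h$-cube. By Cauchy–Schwarz,

$$\mathbb E\big|\mathbb E(H_{ij}\mid\theta^{(i)},m^{(i)})\big|^2\le h^p\,\mathbb E|H_{ij}|^2.$$

Since $h^p\le1/L$, the variance formula for U-statistics gives

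$$\mathbb E|\hat\Sigma_A-\mathbb EH_{ij}|^2\lesssim\Big(\frac{h^p}L+\frac1{L^2}\Big)\mathbb E|H_{ij}|^2\lesssim\frac{Z\,v(h)^2}{|A|^2}.$$

Multiply the squared bias and the variance by $|A|^2$, and average over the first half. $\square$

## A.3 The lower bound

All lower bounds use normal models of the form

$$b(\theta)=(\theta_1+f(\theta),\theta_2,\dots,\theta_p,0,\dots,0)',\qquad\Sigma=\operatorname{diag}(\sigma^2,1,\dots,1),\tag{8}$$

with $1\le\sigma^2\le2$. There is a constant $c_1>0$ such that $\|f\|_{W^{s,q}}\le c_1$ implies $\sup|\nabla f|\le1/2$ and places the model in $\mathcal M_N$.

I check this norm as follows. Suppose that a smooth random function satisfies, for some $a>0$ and $u\le1$,

$$\sup_\theta\mathbb E|\nabla^jf(\theta)|^q\lesssim(au^{s-j})^q,\qquad 0\le j\le\lfloor s\rfloor+1.\tag{9}$$

Then $\mathbb E\|f\|_{W^{s,q}}^q\lesssim a^q$. This is immediate for integer $s$. Otherwise, with $\beta=s-\lfloor s\rfloor$, the fractional seminorm contributes at most a constant times

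$$\int_0^\infty\big[au^\beta\min(1,t/u)\big]^q\,t^{-1-\beta q}\,dt\lesssim a^q.$$

**Lemma 3.** *Let $p\ge2$, $0<h\le\delta$, and $0<\epsilon\le c\min\{1,nh^{2s},v(h)\}$, with $c$ sufficiently small. There are two random models of the form (8), with $\sigma^2=1$ and $\sigma^2=1+\epsilon$ respectively, such that:*

*(a) each lies in $\mathcal M_N$ with probability at least $0.9$;*

*(b) in each, $\mathbb E\int|\nabla f|^2\lesssim\delta^{2s-2}$;*

*(c) the two marginal laws of the training set are within $0.1$ in total variation.*

*Proof.* **Step 1: construction.** Fix a smooth $\varphi$ supported in $[-1,1]^p$ with $\sum_{z\in\mathbb Z^p}\varphi(t-z)^2=1$. For $z\in\{0,\dots,1/\delta\}^p$, put

$$\varphi_z(\theta)=\varphi(\theta/\delta-z),\qquad Q_z=\Theta\cap(\delta z+[-\delta,\delta]^p).$$

Let $\{\chi_\xi\}_{\xi\in\mathbb Z^p}$ be the real orthonormal trigonometric basis on $[-2,2]^p$, and fix an integer $k>s+p+1$. With independent standard normal coefficients $g_\xi$ and $\zeta_y$, define

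$$G(t)=\sum_\xi(1+|\xi|)^{-k}g_\xi\chi_\xi(t),\qquad U(\theta)=\sum_{y\in\mathbb Z^p}\zeta_y\,\varphi(\theta/h-y).$$

The field $U$ has variance one everywhere. Its values are independent at distances above $\bar rh$, where $\bar r=2\sqrt p$.

Take independent copies $G_z,U_z$ and a small constant $a>0$. The two models are

$$
\begin{aligned}
\text{Model 0:}\quad& f=\sum_z\varphi_z(\theta)\big[a\delta^sG_z(\theta/\delta-z)+\nu\sqrt\epsilon\,U_z(\theta)\big], &&\sigma^2=1;\\
\text{Model 1:}\quad& f=\sum_z\varphi_z(\theta)\,a\delta^sG_z(\theta/\delta-z), &&\sigma^2=1+\epsilon.
\end{aligned}
$$

Take $c\le a^2$, so that $\nu\sqrt\epsilon\le ah^s$. The $G$-part of $f$ satisfies (9) with $u=\delta$, and the $U$-part satisfies it with $u=h$. This gives (b). By Markov's inequality it gives (a) once $a$ is small enough. Fix such an $a$.

**Step 2: reduction to one cube.** Condition on the parameter draws. Only the first coordinate of $m$ has different laws in the two models. Represent its noise as $\nu\sigma\sum_z\varphi_z(\theta^{(\ell)})\eta_{z\ell}$, with independent standard normal $\eta_{z\ell}$. Then

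$$m_1^{(\ell)}-\theta_1^{(\ell)}=\sum_z\varphi_z(\theta^{(\ell)})\,Y_{z\ell},$$

where the vectors $Y_z$, indexed by the draws in $Q_z$, are independent and centered normal. By data processing, the Kullback–Leibler divergence between the two training laws is at most $\sum_z\mathbb E\,\mathrm{KL}_z$. Here $\mathrm{KL}_z$ is the divergence between the two conditional laws of $Y_z$.

Fix $z$, and let $N$ be the number of draws in $Q_z$. Write $t_1,\dots,t_N\in[-1,1]^p$ for their rescaled positions $\theta^{(\ell)}/\delta-z$. Given $N$, these are i.i.d. with density at most one. Let $K_G$ and $K_U$ be the covariance matrices of the two fields at these draws. The covariance of $Y_z$ in the two models is

$$\Gamma_1=a^2\delta^{2s}K_G+\nu^2(1+\epsilon)I,\qquad\Gamma_0=\Gamma_1+\epsilon\nu^2(K_U-I).$$

We have $\Gamma_0\succeq\Gamma_1/2$, and $\lambda-1-\log\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$. The formula for the divergence between normal laws therefore gives

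$$\mathrm{KL}_z\le\epsilon^2\nu^4\big|\Gamma_1^{-1/2}(K_U-I)\Gamma_1^{-1/2}\big|^2.$$

Let $\mathcal I$ index the points $t_i$ that have another point within distance $\bar rh/\delta$. Put $P_i=(\Gamma_1^{-1})_{ii}$. The entries of $K_U-I$ are bounded by one and vanish outside $\mathcal I\times\mathcal I$. Expanding entry by entry bounds the last matrix norm by $(\sum_{i\in\mathcal I}\sqrt{P_i})^2$. Thus

$$\mathrm{KL}_z\le\epsilon^2N^3\sum_{i\in\mathcal I}(\nu^2P_i)^2.\tag{10}$$

**Step 3: predicting one draw from the others.** The number $1/P_i$ is the smallest variance, in Model 1, of $\sum_jx_jY_{zj}$ over coefficients with $x_i=1$. In particular, $\nu^2P_i\le1$.

Let $\psi$ be a polynomial with $\psi(t_i)=1$ and $\psi(t_j)=0$ for $j\ne i$. Multiply it by a fixed smooth cutoff that equals one on $[-1,1]^p$ and is supported in $(-2,2)^p$. Expanding in the basis $\chi_\xi$ and applying Cauchy–Schwarz gives

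$$1=\Big(\sum_jx_j\psi(t_j)\Big)^2\lesssim\|\psi\|_{C^k}^2\operatorname{Var}\Big(\sum_jx_jG(t_j)\Big),$$

where the $C^k$ norm is taken over $[-2,2]^p$. With $\tau=\nu\delta^{-s}=\rho/\delta$, it follows that

$$\nu^2P_i\le\min\{1,\ C\tau^2\|\psi\|_{C^k}^2\}.\tag{11}$$

I build $\psi$ from affine factors $1-\lambda'(t-t_i)$. A product of at most $N$ such factors has $C^k$ norm at most $C^N\prod(1+|\lambda|)$.

List the displacements from $t_i$ to the other points as $w_1,\dots,w_{N-1}$, with lengths $r_1\le\dots\le r_{N-1}\le\bar r$. Pair them as $(w_1,w_2),(w_3,w_4),\dots$. For odd $j$, let $\alpha_j$ be the angle between $w_j$ and $w_{j+1}$. There are two ways to make $\psi$ vanish at this pair.

- Use two factors, with $\lambda=w_j/r_j^2$ and $\lambda=w_{j+1}/r_{j+1}^2$. They contribute $\lesssim1/(r_jr_{j+1})$ to the norm bound.
- Use one factor with $\lambda'w_j=\lambda'w_{j+1}=1$. The shortest such $\lambda$ has length $|w_j-w_{j+1}|/(r_jr_{j+1}\sin\alpha_j)$. It contributes $\lesssim1/(r_j\sin\alpha_j)$.

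The cheaper option contributes $\lesssim r_j^{-1}r_{j+1}^{-4/5}(\sin\alpha_j)^{-1/5}$. An unpaired last point contributes $\lesssim r_{N-1}^{-1}$.

For even $j$, the ordering gives $r_j^{-4/5}r_{j+1}^{-1}\le(r_jr_{j+1})^{-9/10}$. Regrouping the product in this way yields

$$\|\psi\|_{C^k}\le\frac{C^NX}{r_1},\qquad X=\prod_{j\ge2}(\bar r/r_j)^{9/10}\prod_{\text{pairs}}(\sin\alpha_j)^{-1/5}\ \ge1.\tag{12}$$

**Step 4: integration.** Let $\omega=\min(4,\,1.1p)$. By (11) and (12),

$$(\nu^2P_i)^2\le C^NX^\omega\min(1,\tau/r_1)^\omega.$$

Bound the law of each displacement by Lebesgue measure on the ball of radius $\bar r$, and use polar coordinates.

The pairing depends only on the radii, so the directions can be integrated first. Each pair contributes a constant, because $\omega/5<1\le p-1$. Next, sum over the choice of the nearest point and drop the ordering of the remaining radii. Each of these radii contributes a constant, because $0.9\,\omega<p$. Therefore

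$$\mathbb E\big[\mathbb I\{i\in\mathcal I\}(\nu^2P_i)^2\,\big|\,N\big]\le C^N\int_0^{\bar rh/\delta}r^{p-1}\min(1,\tau/r)^\omega dr\lesssim C^N\delta^{-p}J(h).$$

For $p\ge4$, the last step is a change of variable, since $\omega=4$. For $p=2,3$, we have $\omega>p$, and both the integral and $\delta^{-p}J(h)$ are of order $\min(h/\delta,\tau)^p$.

Finally, $N$ is binomial with mean at most $2^p$, so $\mathbb E(N^4C^N)\lesssim1$. There are $\lesssim\delta^{-p}$ values of $z$. By (10),

$$\sum_z\mathbb E\,\mathrm{KL}_z\lesssim\epsilon^2\delta^{-2p}J(h)\lesssim\epsilon^2/v(h)^2\le c^2.$$

For small $c$, Pinsker's inequality gives (c). $\square$

## A.4 Proofs of the propositions

*Proof of* **Proposition 1**. In (8), take $\sigma^2=1$ and $f=a\delta^s\sum_Q\varsigma_Q\phi_Q$. The sum is over the $\delta$-cubes, and the $\varsigma_Q$ are independent uniform signs. Each $\phi_Q$ is a rescaled copy of one smooth bump, supported inside $Q$ and equal to one on the concentric cube of side $\delta/2$. For a small constant $a\le1/8$, (9) shows that every choice of signs gives a model in $\mathcal M_N$.

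Draw a fresh pair $(\theta,m)$. For a given $Q$, let $\theta^\circ$ be $\theta$ with $a\delta^s\varsigma_Q$ added to its first coordinate. Consider the event that $Q$ contains no training draw and that $\theta^\circ$ lies in the concentric cube of side $\delta/4$. These events are disjoint across $Q$. Their total probability is $4^{-p}(1-\delta^p)^L\ge4^{-p-1}$.

On the event for $Q$, we have $b(\theta)=(\theta^\circ,0)$. Given this event, $\varsigma_Q$ is uniform and independent of the training set, $\theta^\circ$, and $m$. So $|\hat\mu(m)-\theta|\ge a\delta^s$ with conditional probability at least $1/2$.

Hence, for some fixed signs, this inequality holds with probability at least a constant $2c$. With probability at least $c$ over the training set, the mean squared error of $\hat\mu$ is then at least $ca^2\delta^{2s}$. That error equals $\|\hat\mu-\mathbb E(\theta|m)\|^2+R_n$, and $R_n\lesssim1/n$ by Lemma 1. $\square$

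*Proof of* **Proposition 3**. For the upper bound, a constant estimator suffices when $L$ is bounded or $\epsilon_{n,L}=1$. Otherwise, (4) lets us choose $h=2^{-j}\delta$ that attains the infimum in (2) up to a constant. Let $A$ contain all usable cubes, and project $\hat\Sigma_A$ onto the symmetric matrices with eigenvalues in $[1/C_0,C_0]$. If $A$ is empty, output $I$. By Lemma 2 and (6), the risk is $\lesssim\epsilon_{n,L}+1/L\lesssim\epsilon_{n,L}$.

For the lower bound, I claim that either $\epsilon_{n,L}\lesssim L^{-1/2}$, or some $h\le\delta$ satisfies

$$\epsilon_{n,L}\le2\min\{1,nh^{2s},v(h)\}.\tag{13}$$

If $n\delta^{2s}\ge v(\delta)$, take the $h$ at which $nh^{2s}=v(h)$. If $1\le n\delta^{2s}<v(\delta)$, take $h=\delta$. In the remaining case $\rho>\delta$, and $\epsilon_{n,L}\le2v(\delta)\lesssim L^{-1/2}$.

When (13) holds, apply Lemma 3 with $\epsilon\asymp\epsilon_{n,L}$. Suppose that an estimator of $\Sigma_{11}$ had error below $\epsilon/2$ with probability at least $0.8$ throughout the class. It would give a test between the two random models with both error probabilities at most $0.3$. This contradicts Lemma 3(c), so the minimax risk is at least $\epsilon/10$.

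The lower bound $L^{-1/2}$ always holds. Take $f=0$ and compare $\sigma^2=1$ with $\sigma^2=1+cL^{-1/2}$. The divergence between the two training laws is $O(c^2)$. $\square$

*Proof of* **Proposition 2**. **Step 1: the threshold.** I first show that

$$\epsilon_{n,L}\to0\iff L/\bar L_n\to\infty.\tag{14}$$

Put $\bar h=\min(\delta,n^{-1/(2s)})$. Then $\epsilon_{n,L}\to0$ if and only if $L^2J(\bar h)\to\infty$. Necessity follows from the monotonicity of $J$. For sufficiency, use (4) with $h=\kappa\bar h$ and $\kappa\to0$ slowly.

Recall that $\tau=\rho/\delta\asymp n^{-1/2}L^{s/p}$. Along a subsequence with $\tau\ge1$, we have $L\gtrsim n^{p/(2s)}$ and $L^2J(\bar h)\asymp L$, so both sides of (14) hold. When $\tau<1$, we have $\bar h=\delta\tau^{1/s}\ge\rho$, and

$$L^2J(\bar h)\asymp\begin{cases}L\tau^p\asymp(L/\bar L_n)^{s+1},&p=2,3,\\ L\tau^4\,[1+\log(1/\tau)],&p=4,\\ L\tau^{4+(p-4)/s}\asymp(L/\bar L_n)^{(2p+4s-4)/p},&p\ge5.\end{cases}$$

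For $p=4$ and $L\le n^{4/(2s+1)}$, the bracket is of order $\log n$, so the expression is of order $(L/\bar L_n)^{s+1}$. For larger $L$, both quantities diverge. This proves (14).

**Step 2: sufficiency.** Suppose that $L/\bar L_n\to\infty$. Discard data if needed so that $L\le n^{p/(2s)}$. This preserves the hypothesis and ensures that $\nu/\delta\lesssim\delta^{s-1}\to0$. Choose $h$ as in the upper bound of Proposition 3.

Group the $\delta$-cubes into $K^p$ rectangular blocks with sides $\asymp1/K$. In each block, let $A$ be the usable part. Estimate $\Sigma$ on the block by $\hat\Sigma_A$, and $B$ by the average of $\nabla\hat b$ over $A$.

By (6), all blocks have $|A|\gtrsim K^{-p}$, except with probability $O(K^{2p}/L)$. On this event, Lemma 2 and (7) show that the expected errors, relative to the averages of $\Sigma$ and $B$ over $A$, sum across blocks to

$$O\big(K^{2p}(\epsilon_{n,L}+\delta^{s-1})\big).$$

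Let $K\to\infty$ slowly enough that $K\delta$ and both of these bounds tend to zero. By equicontinuity, the two estimates are consistent in the supremum norm, uniformly over $\mathcal M$.

Plug them into the definition of $\Omega$, using zero if an inverse fails to exist. Truncate the result at a fixed bound on $|\Omega|$, and call it $\hat\Omega$. Then $\sup_\theta|\hat\Omega-\Omega|\to0$ in probability, uniformly over $\mathcal M$. This proves (a). By Lemma 1, the estimator $\int\operatorname{tr}\hat\Omega$ proves (c).

For (b), consider the first $\min(L,n)$ training pairs. Let $\tilde\theta(m)$ be the parameter of the pair whose moments are nearest to $m$. These parameter draws become dense in $\Theta$. By the fourth-moment bound, the largest of their errors $\nu|e^{(\ell)}|$ tends to zero in probability. Conditions (i) and (ii) then give $\tilde\theta(m)-\theta\to0$ in probability for a fresh pair $(\theta,m)$, uniformly over the class.

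By boundedness and equicontinuity, $\mathbb E|\hat\Omega(\tilde\theta(m))-\Omega(\theta)|^2\to0$ uniformly. Lemma 1 now shows that $\hat\Omega(\tilde\theta(m))$ learns $n\operatorname{Cov}(\theta|m)$.

**Step 3: necessity.** Suppose that $L/\bar L_n$ is bounded along a subsequence. A procedure may ignore data, so we can increase $L$ and assume $L\asymp\bar L_n$. By (14), $\epsilon_{n,L+1}$ is bounded away from zero along a further subsequence. By (13), Lemma 3 then applies to $L+1$ pairs with a fixed $\epsilon>0$.

On the event that the random model lies in $\mathcal M_N$, Lemma 3(b) gives $\int|\Omega-\Omega_j|^2\to0$ in probability. Here $\Omega_j=\operatorname{diag}(1+j\epsilon,1,\dots,1)$ in Model $j\in\{0,1\}$.

Suppose that a procedure based on the first $L$ pairs learns one of the three quantities. For (a), take the integral of the trace of its estimate. For (b), take the trace of its estimate at $m^{(L+1)}$. For (c), take the estimate itself. On the event above, this statistic converges in probability to $p+j\epsilon$, where (b) and (c) use Lemma 1.

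Comparing the statistic with $p+\epsilon/2$ gives a test whose two error probabilities are each at most $0.1+o(1)$. Lemma 3(c) requires their sum to be at least $0.9$, a contradiction. $\square$

## References

Aronow, P. M. and Patrick Lopatto (2026) "Nearly-minimax variance estimation under rough random design," arXiv:2607.13170.

DeVore, Ronald, Robert Nowak, Rahul Parhi, Guergana Petrova, and Jonathan Siegel (2025) "Optimal recovery meets minimax estimation," arXiv preprint.

Dobriban, Edgar, Rajarshi Mukherjee, James M. Robins, and Zixiao Wang (2026) "Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach," arXiv:2609.08783.

Dupont, Todd and Ridgway Scott (1980) "Polynomial approximation of functions in Sobolev spaces," *Mathematics of Computation*, Vol. 34.

Frazier, David T., Ryan Kelly, Christopher Drovandi, and David J. Warne (2024) "The statistical accuracy of neural posterior and likelihood estimation," arXiv:2411.12068.

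Jiang, Haoyu, Yuexi Wang, and Yun Yang (2026) "Neural estimation with Deep Sets: Sample-size transfer and statistical efficiency," arXiv:2612.21119.

Kong, Weihao and Gregory Valiant (2018) "Estimating learnability in the sublinear data regime," *Advances in Neural Information Processing Systems*, Vol. 31.

Müller, Ursula U., Anton Schick, and Wolfgang Wefelmeyer (2003) "Estimating the error variance in nonparametric regression by a covariate-matched U-statistic," *Statistics*, Vol. 37.

Robins, James, Lingling Li, Eric Tchetgen, and Aad van der Vaart (2008) "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, Vol. 2.

Rödder, Almut, Manuel Hentschel, and Sebastian Engelke (2025) "Theoretical guarantees for neural estimators in parametric statistics," arXiv:2506.18508.

Shen, Yandi, Chao Gao, Daniela Witten, and Fang Han (2020) "Optimal estimation of variance in nonparametric regression with random design," *Annals of Statistics*, Vol. 48.

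Wang, Lie, Lawrence D. Brown, T. Tony Cai, and Michael Levine (2008) "Effect of mean on variance function estimation in nonparametric regression," *Annals of Statistics*, Vol. 36.

Wei, Max and Zhenling Jiang (2021) "Estimating parameters of structural models using neural networks," draft of June 3. Revised version: arXiv:2502.04945.
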